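# Sharp bounds on the atoms of Thorin measures with equal random projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two positive measures on $\mathbb R^d$ that share many projections give almost the same mass to each point. For Thorin measures, this controls how well the shapes of a Gamma convolution are identified. For discrete measures and $n$ projections of rank $k$ satisfying a general position condition, Laverny bounded the discrepancy by $(d-k)/n$ times the total mass. We find the optimal bound over all finite positive measures when $1\le k<d$ are fixed and the subspaces are i.i.d. with a density. Almost surely, it is asymptotic to
$$q!\left\lfloor\frac{d-k}{d-q(d-k)}\right\rfloor n^{-q},\qquad q=\left\lceil\frac{k}{d-k}\right\rceil .$$
The order $n^{-q}$ is attained by finitely atomic measures. For $k=1$ and $n\ge2(d-1)$, Laverny's constant is optimal for every family of directions that his condition allows. Finally, when $d=b^p$ and $k=b^{p-1}$ with integers $b,p\ge2$, we construct projections with discrepancy $O(n^{-p})$, whereas random ones only reach the order $1/n$.

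## 1. Introduction

Generalized Gamma convolutions go back to Thorin [18], and their multivariate version to Bondesson [2]. Such a distribution on $\mathbb R_+^d$ is described by its Thorin measure. Each atom of this measure is an independent Gamma factor, whose scales are the position of the atom and whose shape is its mass. Estimators for the class are recent [9, 5]. To reach high dimensions, Laverny [8] proposed to fit random linear projections of the data, using the fact that projecting the distribution amounts to projecting its Thorin measure.

Only finitely many projections are used in a run, and they do not determine a general measure. They do nearly determine its atoms. Bélisle, Massé and Ransford [1, Sec. 6] showed that two probability measures with the same projections on $n$ distinct hyperplanes differ by at most $1/n$ at every point. Laverny [8, Appendix D] extended this to discrete positive measures and subspaces of any dimension $k$, with the bound $(d-k)/n$ times the total mass. His hypothesis, denoted $\mathcal H_k$, is that any $d-k+1$ of the subspaces span $\mathbb R^d$. We know of no better bound that is uniform in the number of atoms.

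Most related work restricts that number. Rényi [16] and Heppes [6] ask how many projections determine every measure with a given number of atoms; see [12, 3, 11] for later progress. Tanguy, Flamary and Delon [17] instead fix a finitely atomic measure before drawing the projections. These results do not cover pairs of measures with arbitrarily many atoms, placed in a way that may depend on the projections.

We determine how far the bound of [8] can be improved. Fix $1\le k<d$ and put
$$\ell=d-k,\qquad q=\lceil k/\ell\rceil,\qquad r=d-q\ell\in\{1,\dots,\ell\},\qquad \rho=\lfloor \ell/r\rfloor. \tag{1.1}$$
Write $\Delta$ for the best constant that can replace $(d-k)/n$ for a given family of subspaces and all finite positive measures. Our main result, Theorem 5.2, is that for i.i.d. subspaces with a density,
$$\Delta\sim\rho\,q!\,n^{-q}\qquad\text{almost surely as } n\to\infty .$$
For random subspaces, the order $1/n$ is therefore right exactly when $2k\le d$. For random hyperplanes, $1/n$ improves to $(d-1)!\,n^{-(d-1)}$, and no choice of hyperplanes does asymptotically better.

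*Table 1. Asymptotic value of $\Delta$ for random subspaces.*

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|---|
| $d=3$ | $2/n$ | $2/n^2$ | | | |
| $d=4$ | $3/n$ | $1/n$ | $6/n^3$ | | |
| $d=5$ | $4/n$ | $1/n$ | $4/n^2$ | $24/n^4$ | |
| $d=6$ | $5/n$ | $2/n$ | $1/n$ | $2/n^2$ | $120/n^5$ |

For finitely atomic measures we obtain the same asymptotics when $2k\le d$ or $\rho=1$. In the remaining cases we obtain the same order, with the constant determined within the factor $\rho$. For the univariate projections used by the estimator of [8], no improvement is possible: if $n\ge2(d-1)$, the best constant is exactly $(d-1)/n$ for every family satisfying $\mathcal H_1$. For some intermediate ranks, however, structured projections beat random ones by a power of $n$.

The rest of the paper proceeds as follows:

- Section 2 defines the constants and relates them to Gamma convolutions, and Section 3 proves the upper bound.
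- Section 4 constructs finitely atomic examples, and Section 5 gives the construction that attains the constant $\rho\,q!$.
- Section 6 studies structured projections, and Section 7 lists what remains open. Two auxiliary proofs are in the appendices.

## 2. Thorin measures and their projections

**Remark 2.1 (Notations).** Throughout, $E_1,\dots,E_n$ are $k$-dimensional subspaces of $\mathbb R^d$, and $\ell,q,r,\rho$ are given by (1.1). The orthogonal projection onto $E_i$ is $\pi_i$, and its kernel is $V_i=E_i^\perp$. For $S\subseteq[n]=\{1,\dots,n\}$ we write $V_S=\sum_{i\in S}V_i$, with $V_\emptyset=\{0\}$.

All measures are finite Borel measures. The image of a signed measure $\sigma$ under $\pi_i$ is $\pi_i\sigma$, and its total variation norm is $\|\sigma\|$. The mass of a positive measure $\nu$ is $|\nu|$.

**Definition 2.2 ($\mathcal G_d$, see [2, 8]).** A random vector $X$ in $\mathbb R^d_+$ has law $\mathcal G_d(\nu)$, with Thorin measure $\nu$ on $\mathbb R_+^d$, if
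$$\ln\mathbb E\,e^{\langle t,X\rangle}=-\int\ln(1-\langle t,s\rangle)\,\nu(ds),\qquad t\in(-\infty,0]^d .$$
It is a Gamma convolution if $\nu$ is finitely atomic.

Every compactly supported positive measure on $\mathbb R_+^d$ is a Thorin measure. Mass at the origin does not affect the law.

**Definition 2.3 (Atom discrepancy).** We set
$$\Delta=\Delta(E_1,\dots,E_n)=\sup\frac{|\nu_1(\{x\})-\nu_2(\{x\})|}{|\nu_1|},$$
where the supremum runs over $x\in\mathbb R^d$ and nonzero positive measures with $\pi_i\nu_1=\pi_i\nu_2$ for all $i\in[n]$. The same supremum over finitely atomic measures is $\Delta^{\rm at}$.

Equal projections force $|\nu_1|=|\nu_2|$. Clearly $\Delta^{\rm at}\le\Delta$, and [8, Appendix D] gives $\Delta^{\rm at}\le(d-k)/n$ under $\mathcal H_k$.

When proving upper bounds, we may translate the measures, remove their common mass at the origin, and exchange them. It is thus enough to bound $a/M$ when
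$$\nu_1(\{0\})=a,\qquad\nu_2(\{0\})=0,\qquad|\nu_1|=|\nu_2|=M. \tag{2.1}$$
We will also use that $\nu_1(W)=\nu_2(W)$ for every subspace $W$ containing some $V_i$, since then $W=\pi_i^{-1}(\pi_iW)$.

The lower bounds rely on two classical facts, in the spirit of Følner [4] and Reiter [15].

**Property 2.4 (Almost invariant measures).** *Let $V\neq\{0\}$ be a subspace, let $\pi$ be the orthogonal projection with kernel $V$, and let $\varepsilon>0$.*

*(i) For any finite $D\subset V$, there is a finitely atomic probability measure $\mu$ on $V$, with atoms of mass at most $\varepsilon$, such that $\|\delta_w*\mu-\mu\|\le\varepsilon$ for all $w\in D$.*

*(ii) For any signed measure $\sigma$, there is a compactly supported probability measure $\mu$ on $V$ with $\|\sigma*\mu\|\le\|\pi\sigma\|+\varepsilon$. It can be taken finitely atomic if $\sigma$ is.*

*Proof.* For (i), add a nonzero vector to $D$. Then convolve, over $w\in D$, the uniform laws on $\{0,w,\dots,(m-1)w\}$, with $m\ge2/\varepsilon$.

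For (ii), view $\pi\sigma$ as a measure on $\mathbb R^d$. Then
$$\|\sigma*\mu-(\pi\sigma)*\mu\|\le\int\|\delta_{x-\pi x}*\mu-\mu\|\,|\sigma|(dx).$$
If $\mu$ is uniform on a ball of $V$ whose radius tends to infinity, the integral tends to zero by dominated convergence. If $\sigma$ is finitely atomic, use (i) instead. ∎

**Property 2.5 (Approximate examples suffice).** *Let $A>0$. Suppose that for every $\varepsilon>0$ there is a compactly supported signed measure $\sigma$ with*
$$\sigma(\{0\})\ge1-\varepsilon,\qquad\|\sigma\|\le2A+\varepsilon,\qquad\|\pi_i\sigma\|\le\varepsilon\quad(i\in[n]).$$
*Then $\Delta\ge1/A$, even if the supremum is restricted to compactly supported measures. If the measures $\sigma$ are finitely atomic, then $\Delta^{\rm at}\ge1/A$.*

*Proof.* Put $\sigma_0=\sigma$ and $\sigma_j=\sigma_{j-1}*(\delta_0-\mu_j)$, where $\mu_j$ is given by Property 2.4(ii) for $\sigma_{j-1}$ and $V_j$. Since $\|\pi_j\sigma_{j-1}\|\le2^{j-1}\varepsilon$, we have $\|\sigma_j-\sigma_{j-1}\|\le2^j\varepsilon$. Hence $\|\sigma_n-\sigma\|\le2^{n+1}\varepsilon$.

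Every projection of $\sigma_n$ vanishes, because $\pi_j(\delta_0-\mu_j)=0$. The positive and negative parts of $\sigma_n$ therefore have equal projections, and each has mass $\|\sigma_n\|/2$. Let $\varepsilon\to0$. ∎

The next property transfers all our results to Gamma convolutions.

**Property 2.6 (Identification of shapes).** *Let $X\sim\mathcal G_d(\nu_1)$ and $Y\sim\mathcal G_d(\nu_2)$, with $|\nu_1|,|\nu_2|\le\theta$. If $\pi_iX$ and $\pi_iY$ have the same law for every $i\in[n]$, then*
$$|\nu_1(\{s\})-\nu_2(\{s\})|\le\theta\,\Delta\qquad\text{for all }s\ne0 .$$
*The constant $\Delta$ is optimal. For Gamma convolutions, the optimal constant is $\Delta^{\rm at}$.*

*Proof.* Add mass at the origin so that $|\nu_1|=|\nu_2|=\theta$. The vector $\pi_iX$ is infinitely divisible, without drift or Gaussian part. Away from the origin, its Lévy measure is the image of $(\pi_i\nu_1)(ds)\,u^{-1}e^{-u}du$ under $(s,u)\mapsto us$; see [13]. Over a Borel set $D$ of directions, its radial density is
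$$t\mapsto t^{-1}\int_{\{s\neq0,\ s/\|s\|\in D\}}e^{-t/\|s\|}\,(\pi_i\nu_1)(ds).$$
By uniqueness of Laplace transforms, the law of $\pi_iX$ and the restriction of $\pi_i\nu_1$ to $E_i\setminus\{0\}$ determine each other. As the total masses agree, the hypothesis is equivalent to $\pi_i\nu_1=\pi_i\nu_2$ for all $i$. This gives the bound.

Conversely, truncation and Property 2.5 show that $\Delta$ is approached by compactly supported pairs. Translate such a pair into $(0,\infty)^d$ and normalize its mass to $\theta$. The same applies to finitely atomic pairs. ∎

## 3. Random projections and inclusion–exclusion

The argument of [1, 8] uses the $n$ identities $\nu_1(V_i)=\nu_2(V_i)$. We use these identities for all the sums $V_S$ with $1\le|S|\le q$. This requires control of the points that lie in several sums.

**Definition 3.1 (Generic families).** The family is *generic* if each $V_i$ is the column space of a matrix $\binom{I_\ell}{A_i}$, with $A_i\in\mathbb R^{k\times\ell}$, and the $nk\ell$ entries of $A_1,\dots,A_n$ are algebraically independent over $\mathbb Q$.

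Independent subspaces with densities on the Grassmannian are almost surely generic, since there are only countably many rational polynomials. Generic directions were used for a different reconstruction problem in [12].

**Property 3.2 (Generic intersections).** *For a generic family, $\dim V_S=\min(|S|\ell,d)$. Moreover, if $S_0,\dots,S_\rho$ are distinct sets of size $q$, then*
$$\dim(V_{S_0}\cap\dots\cap V_{S_\rho})=d-(\rho+1)r<k .$$

The proof is in Appendix A.

**Definition 3.3 (Thin subspaces and exceptional indices).** A subspace $W$ is *thin* if $\dim W<k$ and
$$W=V_{S_1}\cap\dots\cap V_{S_t}\qquad\text{with }1\le t\le\rho+2\text{ and all }|S_j|\le q .$$
It *avoids* $i$ if it has such a representation with $i\notin S_1\cup\dots\cup S_t$. The index $i$ is *exceptional* for a point $x$ if $x\in(W+V_i)\setminus W$ for some thin $W$ that avoids $i$.

Since $(q-1)\ell<k$, every $V_S$ with $|S|<q$ is thin. Consequently, if $i$ is not exceptional for $x$,
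$$x\in V_S\iff x\in V_{S\setminus\{i\}}\qquad\text{whenever }|S|\le q. \tag{3.1}$$

**Property 3.4 (Few exceptional indices).** *For a generic family, every $x\in\mathbb R^d$ has at most $N=d\,(q(\rho+2)+1)$ exceptional indices.*

*Proof.* Suppose there are more. We can then choose successively exceptional indices $i_1,\dots,i_{d+1}$ and thin subspaces $W_1,\dots,W_{d+1}$ witnessing this, so that:

- $W_t$ is represented using a set $J_t$ of at most $q(\rho+2)$ indices, with $i_t\notin J_t$;
- $i_t\notin\bigcup_{u<t}(J_u\cup\{i_u\})$.

In particular, $J_t$ contains none of $i_t,\dots,i_{d+1}$.

Let $K_0$ be the field generated by the coordinates of $x$ and the entries of the $A_j$ with $j\notin\{i_1,\dots,i_{d+1}\}$. Let $K_t=K_{t-1}(A_{i_t})$. The subspace $W_t+\mathbb Rx$ is defined over $K_{t-1}$ and has dimension at most $k$. It meets $V_{i_t}$ nontrivially, because $x\in(W_t+V_{i_t})\setminus W_t$.

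Extend it to a $k$-dimensional subspace with a basis matrix $C$ over $K_{t-1}$. The polynomial $A\mapsto\det\big(C\mid\binom{I_\ell}{A}\big)$ is nonzero, has coefficients in $K_{t-1}$, and vanishes at $A_{i_t}$. So $K_t$ has transcendence degree at most $k\ell-1$ over $K_{t-1}$. The transcendence degree of $K_{d+1}$ over $\mathbb Q$ is then at most
$$d+(n-d-1)k\ell+(d+1)(k\ell-1)=nk\ell-1 .$$
This contradicts genericity. ∎

**Theorem 3.5 (Upper bound).** *Let $B=(2N)^q$, which depends only on $k$ and $d$. For a generic family with $\binom nq>B$,*
$$\Delta\le\frac{\rho+4BN/n}{\binom nq-B}.$$

*Proof.* Consider the test function
$$F(x)=\sum_{\substack{T\subseteq[n]\\|T|=q}}\ \sum_{\emptyset\ne S\subseteq T}(-1)^{q-|S|}\,\mathbf 1_{V_S}(x).$$
It has the same integral against any two measures with equal projections, and $|F(0)|=\binom nq$.

*Step 1: $|F(x)|\le B$ for $x\ne0$.* Since $x\notin V_\emptyset$, we may include $S=\emptyset$ in the inner sum. If $T$ contains an index $i$ that is not exceptional for $x$, the terms $S$ and $S\cup\{i\}$, for $S\subseteq T\setminus\{i\}$, cancel by (3.1). By Property 3.4, at most $N^q$ sets $T$ remain. Each contributes at most $2^q$ in absolute value.

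*Step 2: if $x,y\neq0$, $x-y\in V_i$, and $i$ is exceptional for neither point, then $|F(x)-F(y)|\le\rho$.* Call a point *ordinary* if it lies in no intersection of at most $\rho+1$ spaces $V_S$, $|S|\le q$, whose dimension is less than $k$.

An ordinary point lies in no $V_S$ with $|S|<q$. By Property 3.2, it lies in at most $\rho$ spaces $V_T$ with $|T|=q$, and $F$ counts these spaces. If $x$ and $y$ are both ordinary, then $F(x),F(y)\in[0,\rho]$, and the claim follows.

Otherwise, say $x$ lies in such an intersection. Delete $i$ from all the index sets that define it. By (3.1), this gives a thin subspace $W_0$ that contains $x$ and avoids $i$, and that is still an intersection of at most $\rho+1$ spaces.

For every thin $W$ avoiding $i$, we have $x\in W$ if and only if $y\in W$. Indeed, $x\in W$ gives $y\in W+V_i$, hence $y\in W$ because $i$ is not exceptional for $y$; the converse is symmetric.

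Apply this to $W_0$, and then to $W_0\cap V_S$ for each $S$ with $|S|\le q$ and $i\notin S$. It follows that $x\in V_S$ if and only if $y\in V_S$. By (3.1), the same holds when $i\in S$. Hence $F(x)=F(y)$.

*Step 3: averaging.* Take $\nu_1,\nu_2$ as in (2.1). Disintegrating both measures over their common image under $\pi_i$ gives a coupling $\Pi_i$ of $\nu_1$ and $\nu_2$ concentrated on $\{x-y\in V_i\}$. We have
$$\int\big(F(x)-F(y)\big)\,\Pi_i(dx,dy)=0 .$$
The pairs with $y=0$ have mass zero. Those with $x=0$ contribute at least $a\big(\binom nq-B\big)$ in absolute value.

Let $Z_i$ be the set of points for which $i$ is exceptional. Applying Steps 1 and 2 to the remaining pairs gives
$$a\Big(\binom nq-B\Big)\le\rho M+2B\big(\nu_1(Z_i)+\nu_2(Z_i)\big).$$
Average over $i$ and use $\sum_i\mathbf 1_{Z_i}\le N$. ∎

## 4. Gamma convolutions with equal projections

The classical way to cancel $n$ projections is to convolve $n$ differences $\delta_0-\delta_{v_i}$ with $v_i\in V_i$; see [12, 3]. This typically gives $2^n$ atoms of equal size. We replace each $\delta_{v_i}$ by a measure much more spread out than the previous ones. Most terms then cancel, in the manner of Whitney's broken circuit theorem [19], while the atom at the origin survives.

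**Theorem 4.1 (Product construction).** *Let $U_1,\dots,U_m$ be nonzero subspaces such that every $V_i$ contains one of them. Suppose that every sequence of these subspaces with strictly increasing partial sums has length at most $h+1$. Then*
$$\Delta^{\rm at}\ge\Big(\sum_{j=0}^h\binom{m-1}{j}\Big)^{-1}.$$
*In particular, this holds with $(m,h)=(n,q)$ for generic families, and with $(m,h)=(n,k)$ for all families.*

*Proof.* Fix $\varepsilon>0$ and write $U_J=\sum_{j\in J}U_j$. We choose finitely atomic probability measures $\mu_j$ on $U_j$ successively, for $j=1,\dots,m$.

Once $\mu_i$ is chosen, consider every $J\subseteq\{i+1,\dots,m\}$ with $U_i\subseteq U_J$ and every atom $w$ of $\mu_i$. For each such pair, fix a decomposition $w=\sum_{j\in J}w_j$ with $w_j\in U_j$. When we come to $\mu_j$, only finitely many vectors $w_j$ have been produced, and we apply Property 2.4(i) to them. Writing $\mu_J$ for the convolution of the $\mu_j$, $j\in J$, we obtain
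$$\|(\delta_0-\mu_i)*\mu_J\|\le m\varepsilon\qquad\text{if }J\subseteq\{i+1,\dots,m\}\text{ and }U_i\subseteq U_J. \tag{4.1}$$

All projections of $\sigma=(\delta_0-\mu_1)*\dots*(\delta_0-\mu_m)$ vanish. Expand this product for $i=m,m-1,\dots,1$, starting from $\mu_\emptyset=\delta_0$. At step $i$, each current term $\pm\mu_J$ is convolved with $\delta_0-\mu_i$. If $U_i\subseteq U_J$, discard the result. Otherwise keep the two terms $\pm\mu_J$ and $\mp\mu_{J\cup\{i\}}$. By (4.1), discarding changes the final product by at most $m4^m\varepsilon$ in norm.

Every set that is kept, listed in decreasing order, gives strictly increasing partial sums. A term $\mu_J$ can therefore pass the last step only if $|J\cup\{1\}|\le h+1$. So at most $2\sum_{j\le h}\binom{m-1}j$ terms remain. One of them is $+\delta_0$, and each of the others has atoms of size at most $\varepsilon$. Property 2.5 gives the bound.

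For a generic family, take $U_i=V_i$; any $q+1$ of these span $\mathbb R^d$. For an arbitrary family, fix a subspace $W$ of dimension $k+1$ and take $U_i=V_i\cap W$, which is nonzero. ∎

When $2k\le d$, we have $q=1$, $r=k$ and $\rho=\lfloor d/k\rfloor-1$. In this range, one almost invariant measure can serve $\rho$ projections at once.

**Theorem 4.2 (Projections of low rank).** *Let $2k\le d$ and $n\ge2\rho$. Suppose that any $\rho+1$ of the $E_i$ are in direct sum. Then $\Delta^{\rm at}\ge\rho/n$. If moreover $k$ divides $d$, then*
$$\Delta^{\rm at}=\Delta=\frac{d-k}{kn}.$$
*In particular, $\Delta^{\rm at}=\Delta=(d-1)/n$ for any $n\ge2(d-1)$ directions satisfying $\mathcal H_1$.*

*Proof.* For $G\subseteq[n]$ of size $\rho$, put $W_G=\bigcap_{i\in G}V_i$. The hypothesis gives $W_G\ne\{0\}$, and $W_G+V_i=\mathbb R^d$ for $i\notin G$. Fix a nonzero $v\in W_{[\rho]}$.

Place the indices $\rho+1,\dots,n$ on a cycle, and let $G$ run over its $n-\rho$ arcs of length $\rho$, one for each starting point. Each index of the cycle lies in exactly $\rho$ arcs. For $i\notin G$, choose $w_{G,i}\in W_G$ with $\pi_iw_{G,i}=\pi_iv$. Let $\mu_G$ be the measure on $W_G$ that Property 2.4(i) gives for these vectors. Set
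$$\omega=\delta_0-\frac1\rho\sum_G\mu_G,\qquad\sigma=\omega-\delta_v*\omega .$$
Then $\|\sigma\|\le2n/\rho$ and $\sigma(\{0\})\ge1-n\varepsilon$.

For $i\le\rho$, we have $\pi_i\sigma=0$ because $\pi_iv=0$. For $i>\rho$, the arcs that contain $i$ cancel $\delta_0$, so $\pi_i\omega=-\rho^{-1}\sum_{G\not\ni i}\pi_i\mu_G$. Each term is invariant under translation by $\pi_iv$ up to $\varepsilon$, and hence $\|\pi_i\sigma\|\le n\varepsilon$. Property 2.5 gives $\Delta^{\rm at}\ge\rho/n$.

If $k$ divides $d$, then $\rho=(d-k)/k$ and a nonzero point lies in at most $\rho$ of the $V_i$. The counting argument of [1, 8], applied in the situation (2.1), gives $na\le\sum_i\nu_2(V_i)\le\rho M$. ∎

**Remark 4.3 (Univariate projections).** Directions drawn uniformly from $[0,1]^d$, as in [8], almost surely satisfy $\mathcal H_1$. The largest experiment there has $d=2000$ and $n=10^6$. For such directions, two Gamma convolutions can have the same $n$ projected laws although one has a factor, absent from the other, that carries about $0.2\%$ of its Thorin mass. This is a worst case over measures chosen after the directions, and the number of atoms in the example is not controlled.

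## 5. Attainment of the optimal constant

For generic families, Theorems 3.5 and 4.1 differ asymptotically by the factor $\rho$. Step 2 of the upper bound suggests where to look: one of the two measures should sit on points that lie in $\rho$ of the spaces $V_S$, $|S|=q$. We construct such a measure by coupling $\rho$ tuples of subspaces through a common point.

Let $V_1,V_2,\dots$ be i.i.d., with a law $\lambda$ that has a density on the Grassmannian. For a $q$-tuple $\mathbf V$ of $\ell$-dimensional subspaces, let $\Sigma\mathbf V$ be their sum. Let $\gamma_{\mathbf V}$ be the convolution of the uniform laws on their unit balls.

**Property 5.1 (Shared measures).** *Let $\mathbf V^1,\dots,\mathbf V^\rho$ be independent with law $\lambda^{\otimes q}$. There is a measurable family of positive measures $\kappa(\mathbf V^1,\dots,\mathbf V^\rho)$, invariant under permutations of the tuples and within each tuple, such that almost surely:*

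*(i) $\kappa$ is supported in the ball of radius $q$ and has a density on the subspace $\bigcap_j\Sigma\mathbf V^j$, which has codimension $\rho r$;*

*(ii) $\mathbb E\big[\kappa(\mathbf V^1,\dots,\mathbf V^\rho)\mid\mathbf V^1\big]=\gamma_{\mathbf V^1}$.*

The proof is in Appendix B.

**Theorem 5.2 (Optimal bound for random projections).** *Fix $1\le k<d$. Let $E_1,E_2,\dots$ be i.i.d. $k$-dimensional subspaces whose law has a density. Almost surely,*
$$\lim_{n\to\infty}n^q\,\Delta(E_1,\dots,E_n)=\rho\,q!$$
*and*
$$q!\le\liminf_{n\to\infty}n^q\Delta^{\rm at}\le\limsup_{n\to\infty}n^q\Delta^{\rm at}\le\rho\,q!\,.$$
*If $2k\le d$ or $\rho=1$, then also $n^q\Delta^{\rm at}\to\rho\,q!$ almost surely.*

*Proof.* Almost surely the family is generic for every $n$. Theorem 3.5 gives the upper bounds, and Theorems 4.1 and 4.2 give the lower bounds on $\Delta^{\rm at}$. It remains to prove $\liminf n^q\Delta\ge\rho\,q!$, and we may assume $\rho\ge2$.

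Let $\gamma_i$ be uniform on the unit ball of $V_i$. Let $\gamma_S$ be the convolution of the $\gamma_i$, $i\in S$, with $\gamma_\emptyset=\delta_0$.

*Step 1: sharing the terms of size $q$.* Let $G=(S_1,\dots,S_\rho)$ run over the ordered tuples of pairwise disjoint $q$-subsets of $[n]$. Let $\kappa_G$ be the measure of Property 5.1 on $W_G=\bigcap_jV_{S_j}$. We call $(S_2,\dots,S_\rho)$ a *completion* of $S_1$. For $|S|=q$, let $\bar\kappa_S$ be the average of $\kappa_G$ over the completions of $S$, and put
$$\Theta=\frac1\rho\sum_{|S|=q}\bar\kappa_S .$$
Hoeffding's strong law [7] states that a U-statistic of an i.i.d. sequence with an integrable kernel converges almost surely to its mean. Since $\mathbb E|\kappa_G|=1$, it gives
$$|\Theta|=\frac{1+o(1)}{\rho}\binom nq. \tag{5.1}$$

Fix $i$. It can occur in any of the $\rho$ sets of $G$. By the symmetry of $\kappa$, the tuples in which it occurs contribute exactly $\sum_{S\ni i}\bar\kappa_S$ to $\Theta$.

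If $i$ does not occur in $G$, then $W_G+V_i=\mathbb R^d$ almost surely, because $\rho r\le\ell$. Thus $\pi_i\kappa_G$ has a density on $E_i$, and therefore
$$\pi_i\Theta-\sum_{|S|=q,\ S\ni i}\pi_i\bar\kappa_S\quad\text{has a density on }E_i. \tag{5.2}$$

If $i\in S_1$, put $H=\bigcap_{j\ge2}V_{S_j}$. Almost surely $H+V_i=\mathbb R^d$. Since $V_i\subseteq V_{S_1}$, this gives $W_G+V_i=V_{S_1}$. Hence
$$\pi_i\kappa_G\quad\text{has a density on }\pi_iV_{S_1}. \tag{5.3}$$

*Step 2: the projection errors are small.* Put $\eta_S=\gamma_S-\bar\kappa_S$. Let $R_n$ be the average of $\|\pi_i\eta_S\|$ over the pairs $(S,i)$ with $|S|=q$ and $i\in S$. We claim that $R_n\to0$ almost surely.

Fix $L$, and take $n$ large. Choose uniformly a list of $L$ completions of $S$ with mutually disjoint index sets. Each member of the list is uniform among all completions. By the triangle inequality, $R_n$ is therefore at most a U-statistic with an integrable kernel, whose mean is
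$$\epsilon_L=\mathbb E\,\Big\|\pi\gamma_{\mathbf V}-\frac1L\sum_{u=1}^L\pi\kappa(\mathbf V,\mathbf U_u)\Big\| .$$
Here $\mathbf V\sim\lambda^{\otimes q}$, the $\mathbf U_u$ are independent lists of $\rho-1$ further independent tuples, and $\pi$ is the orthogonal projection whose kernel is the first subspace of $\mathbf V$. Hoeffding's law gives $\limsup R_n\le\epsilon_L$.

Given $\mathbf V$, the measures $\pi\kappa(\mathbf V,\mathbf U_u)$ are i.i.d. integrable elements of the separable space $L^1(\pi\Sigma\mathbf V)$, by (5.3). Their mean is $\pi\gamma_{\mathbf V}$. Averages of i.i.d. integrable vectors in a separable Banach space converge in mean to their expectation [10, Ch. 7]. So the conditional expectation of the norm above tends to zero as $L\to\infty$. It is bounded by $2$, hence $\epsilon_L\to0$, which proves the claim.

*Step 3: correcting the errors.* For $|S|=q$, the sum $V_S=\bigoplus_{i\in S}V_i$ is direct. Let $P_i$ be the operator on signed measures on $V_S$ that replaces the $i$-th component by an independent draw from $\gamma_i$. These operators commute, are contractions, and preserve absolute continuity. They satisfy $\pi_iP_i=\pi_i$ and $\|P_i\eta\|=\|\pi_i\eta\|$. Define
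$$\zeta_S=\eta_S-\prod_{i\in S}(I-P_i)\,\eta_S=\sum_{\emptyset\ne T\subseteq S}(-1)^{|T|+1}\prod_{i\in T}P_i\,\eta_S .$$
The first expression gives $\pi_i\zeta_S=\pi_i\eta_S$ for $i\in S$, that is,
$$\pi_i(\bar\kappa_S+\zeta_S)=\pi_i\gamma_S\qquad(i\in S). \tag{5.4}$$
The second gives $\|\zeta_S\|\le2^q\sum_{i\in S}\|\pi_i\eta_S\|$. By Step 2, $\sum_S\|\zeta_S\|=o(n^q)$.

By (5.3), each $P_i\eta_S$ has a density on $V_S$, and hence so does $\zeta_S$. For $i\notin S$ we have $V_S+V_i=\mathbb R^d$, so $\pi_i\zeta_S$ has a density on $E_i$.

*Step 4: the example.* Set
$$\omega=\sum_{|S|<q}(-1)^{|S|}\gamma_S+(-1)^q\Big(\Theta+\sum_{|S|=q}\zeta_S\Big).$$
This measure has compact support, and its only atom is $\gamma_\emptyset=\delta_0$. By (5.1) and Step 3,
$$\|\omega\|\le(1+o(1))\,\frac{n^q}{\rho\,q!}.$$
By (5.2) and (5.4), up to a measure with a density on $E_i$, the projection $\pi_i\omega$ equals
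$$\sum_{|S|<q}(-1)^{|S|}\pi_i\gamma_S+(-1)^q\sum_{|S|=q,\ S\ni i}\pi_i\gamma_S .$$
This sum is zero, since $\pi_i\gamma_{S\cup\{i\}}=\pi_i\gamma_S$. So every $\pi_i\omega$ has a density on $E_i$.

Keep $n$ fixed, and take $\sigma=\omega-\delta_v*\omega$ with $v\ne0$. Then $\sigma(\{0\})=1$ and $\|\sigma\|\le2\|\omega\|$. Translations are continuous in $L^1$, so $\|\pi_i\sigma\|\to0$ as $v\to0$. Property 2.5 gives $\Delta\ge1/\|\omega\|$, which completes the proof. ∎

## 6. Comparison with structured projections

By Theorem 4.1, every family satisfies $\Delta^{\rm at}\ge(k!-o(1))\,n^{-k}$. For $k=d-1$ we have $q=k$ and $\rho=1$, so random hyperplanes are asymptotically optimal, including the constant. The two examples below show that special families can be much worse than random ones and, for some ranks, much better.

### 6.1. Families that attain the bound $(d-k)/n$

We use Rado's theorem [14]. Given subspaces $Y_1,\dots,Y_m$, one can choose linearly independent vectors $y_j\in Y_j$ if and only if $\dim\sum_{j\in J}Y_j\ge|J|$ for all $J$. In that case almost every choice works.

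**Property 6.1.** *For every $1\le k<d$ and $n=m(d-k)$ with $m\ge2$, some family satisfying $\mathcal H_k$ has $\Delta^{\rm at}=(d-k)/n$.*

*Proof.* Take distinct lines $U_1,\dots,U_m$ in a plane. In each hyperplane $U_j^\perp$, choose $\ell$ subspaces $E_i$, each spanned by $k$ independent Gaussian vectors.

Any $\ell+1$ of the $E_i$ involve at least two hyperplanes and $(\ell+1)k\ge d$ vectors. Select $d$ of these vectors, not all drawn from the same hyperplane. By Rado's theorem they are almost surely independent, so $\mathcal H_k$ holds. Theorem 4.1 with $h=1$ gives $\Delta^{\rm at}\ge1/m$, and the reverse inequality is that of [8]. ∎

The improvement in Theorem 3.5 therefore needs a hypothesis stronger than $\mathcal H_k$.

### 6.2. Tensor projections

Let $d=b^p$ and $k=b^{p-1}$, with integers $b,p\ge2$. By Theorem 4.2, generic families have $\Delta=(b-1)/n$ as soon as $n\ge2(b-1)$.

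Identify $\mathbb R^d$ with the polynomials in $z_1,\dots,z_p$ of degree less than $b$ in each variable. Choose algebraically independent real numbers $t_{j,u}$, for $j\in[p]$ and $u\in[m]$. The substitution $z_j=t_{j,u}$ is a linear map of rank $k$. Let $V_{j,u}$ be its kernel, and let $E_{j,u}=V_{j,u}^\perp$.

**Theorem 6.2 (Structured projections beat random ones).** *These $n=pm$ subspaces satisfy $\Delta\le(2dp/n)^p$.*

*Proof.* For $\mathbf u\in[m]^p$ and $J\subseteq[p]$, let $W_{\mathbf u,J}$ be the space of polynomials that vanish identically after the substitutions $z_j=t_{j,u_j}$, $j\in J$. If $J\ne\emptyset$, this space contains one of the kernels. The function
$$F=\sum_{\mathbf u\in[m]^p}\ \sum_{\emptyset\ne J\subseteq[p]}(-1)^{|J|}\,\mathbf 1_{W_{\mathbf u,J}}$$
thus has the same integral against two measures with equal projections. Also $F(0)=-m^p$.

Fix a polynomial $P\ne0$. Call $(j,u)$ exceptional if $P\in W_{\mathbf u,J\cup\{j\}}\setminus W_{\mathbf u,J}$ for some $\mathbf u$ with $u_j=u$ and some $J\not\ni j$. In that case $t_{j,u}$ is algebraic over the field generated by the $d$ coefficients of $P$ and the at most $p-1$ numbers $t_{j',u_{j'}}$, $j'\in J$.

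There are at most $dp$ exceptional pairs. Otherwise, as in Property 3.4, we could select $d+1$ of them successively, each different from the earlier pairs and from those used to witness them. Each selected number would be algebraic over the coefficients of $P$, the unselected numbers and the earlier selected ones. The $n$ numbers $t_{j,u}$ would then lie in a field of transcendence degree at most $d+n-(d+1)<n$, a contradiction.

Since $P\notin W_{\mathbf u,\emptyset}$, the inner sum in $F(P)$ cancels in pairs unless every $(j,u_j)$ is exceptional. By the arithmetic–geometric mean inequality, at most $d^p$ vectors $\mathbf u$ have this property. Each contributes at most $2^{p-1}$ in absolute value. In the situation (2.1), we conclude that $am^p\le2^{p-1}d^p\cdot2M$. ∎

For $k=d/2$ with $d$ a power of two, the exponent thus rises from $1$ to at least $\log_2d$. For $(k,d)=(2,4)$, the order $n^{-2}$ is the best possible, by Theorem 4.1.

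## 7. Conclusion

In the worst case, $n$ random projections of rank $k$ identify the atoms of a finite Thorin measure up to the fraction $(\rho\,q!+o(1))\,n^{-q}$ of its mass. For univariate projections and $n\ge2(d-1)$, the bound of [8] is exact for every admissible family. For random projections with $2\le k\le d/2$, only its constant can be improved. For $k>d/2$, its order improves as well.

Two questions remain open. First, when $q\ge2$ and $\rho\ge2$, the measures of Section 5 are not atomic, and we have only placed $n^q\Delta^{\rm at}$ asymptotically between $q!$ and $\rho\,q!$. Second, we do not know the best exponent over all families for general $1<k<d-1$. It lies between $q$ and $k$, and Theorem 6.2 shows that it can exceed $q$.

## Appendix A. Proof of Property 3.2

A matrix whose entries are integer polynomials in the entries of the $A_i$ has its maximal possible rank at a generic family. This gives the formula for $\dim V_S$.

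For the second statement, the intersection has dimension at least $d-(\rho+1)r$, since each $V_{S_j}$ has codimension $r$. This number is less than $k$, because $(\rho+1)r>\ell$. Consider the linear map
$$\bigoplus_{j=0}^\rho\bigoplus_{i\in S_j}V_i\to(\mathbb R^d)^\rho,\qquad(v_{j,i})\mapsto\Big(\sum_{i\in S_j}v_{j,i}-\sum_{i\in S_0}v_{0,i}\Big)_{1\le j\le\rho}.$$
When all the sums $V_{S_j}$ are direct, its kernel is isomorphic to $\bigcap_jV_{S_j}$. The map is then onto exactly when this intersection has dimension $(\rho+1)q\ell-\rho d=d-(\rho+1)r$.

Surjectivity is an open maximal rank condition, and subspaces of the form in Definition 3.1 are dense. It therefore suffices to give one family for which the sums are direct and the intersection has this dimension.

Since $(\rho+1)r\le\ell+r\le d$, we can choose $r$-dimensional subspaces $C_0,\dots,C_\rho$ in direct sum. Put
$$Y_i=\Big(\bigoplus_{j:\,i\in S_j}C_j\Big)^\perp,$$
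and let $V_i$ be spanned by $\ell$ independent Gaussian vectors of $Y_i$. For nonempty $T\subseteq S_j$,
$$\sum_{i\in T}Y_i=\Big(\bigoplus_{j':\,T\subseteq S_{j'}}C_{j'}\Big)^\perp .$$
If $T=S_j$, this space has dimension $d-r=q\ell$, because the sets $S_{j'}$ are distinct and have the same size. Otherwise its dimension is at least $d-(\rho+1)r\ge(q-1)\ell\ge|T|\ell$.

By Rado's theorem, stated in Section 6.1, the $q\ell$ vectors attached to $S_j$ are almost surely independent. They lie in $C_j^\perp$, so $V_{S_j}=C_j^\perp$. The intersection of these spaces has codimension $(\rho+1)r$. ∎

## Appendix B. Proof of Property 5.1

Call a law on a manifold absolutely continuous if it has a density in charts. We use the following consequence of Fubini's theorem. Given a submersion, a law on its domain is absolutely continuous if and only if its image is absolutely continuous and almost all its conditional laws are absolutely continuous on the fibres.

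Let $\Omega$ be the manifold of $q$-tuples of $\ell$-dimensional subspaces in direct sum, and let
$$\mathcal I=\{(\mathbf V,x):\mathbf V\in\Omega,\ x\in\Sigma\mathbf V\setminus\{0\}\}.$$
Draw $\mathbf V\sim\lambda^{\otimes q}$, and then $x\sim\gamma_{\mathbf V}$. The resulting law $Q_1$ is absolutely continuous on $\mathcal I$. The maps $(\mathbf V,x)\mapsto x$ and $(\mathbf V,x)\mapsto(\Sigma\mathbf V,x)$ commute with the action of $\mathrm{GL}_d(\mathbb R)$, which is transitive on their targets. Both are therefore submersions.

Now draw $x$ from its marginal under $Q_1$. Given $x$, draw $\mathbf V^1,\dots,\mathbf V^\rho$ independently from the conditional law of $\mathbf V$. The joint law $Q$ is absolutely continuous on the manifold
$$\mathcal I_\rho=\{(\mathbf V^1,\dots,\mathbf V^\rho,x):(\mathbf V^j,x)\in\mathcal I\text{ for all }j\}.$$
Given $x$, the spaces $(\Sigma\mathbf V^j)^\perp$ are independent $r$-dimensional subspaces of $x^\perp$ with absolutely continuous laws. Since $\rho r\le\ell\le d-1$, they are almost surely in direct sum.

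On the open subset of $\mathcal I_\rho$ where this holds, forgetting $x$ is a submersion to $\Omega^\rho$. Its fibres are the sets $W\setminus\{0\}$, where $W=\bigcap_j\Sigma\mathbf V^j$ has codimension $\rho r$. Hence, under $Q$, the list $(\mathbf V^1,\dots,\mathbf V^\rho)$ has an absolutely continuous law. Given this list, $x$ has a density on $W$.

Under $Q$, each individual subspace has law $\lambda$, so it almost surely lies where the density of $\lambda$ is positive. The law of the list therefore has a density $g$ with respect to $\lambda^{\otimes q\rho}$. Define $\kappa$ as $g$ times the conditional law of $x$ given the list, with $\kappa=0$ where $g=0$.

Statement (i) holds because $\|x\|\le q$, and because independent tuples with law $\lambda^{\otimes q}$ also give codimension $\rho r$ almost surely. Statement (ii) holds because $(\mathbf V^1,x)$ has law $Q_1$. Finally, $Q$ is invariant under permutations of the tuples and within each tuple. Averaging $\kappa$ over this finite group gives the required symmetry and preserves (i) and (ii). ∎
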